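# Operator Lagrange multipliers for nonconvex improvement sets in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which improvement sets $E$ every $E$-optimal solution of every convexlike cone-constrained problem with a Slater point has a linear operator, not necessarily positive, as Lagrange multiplier. In arbitrary real linear spaces, this happens exactly when each maximal convex subset of the complement of $-E$ containing the origin is a translate of a cone with the least upper bound property. For weak solutions and a solid ordering cone, it follows that the union of two convex improvement sets always admits multipliers. If the cone is also pointed and vectorially closed, and $E$ is generated by finitely many error vectors in it, the multiplier rule for weak solutions holds if and only if a certain graph on these vectors is a tree. We also decide the question for all open scale-invariant improvement sets in Pareto problems.

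**Key words.** Vector optimization, improvement set, approximate efficiency, Lagrange multipliers, least upper bound property, maximal convex set.

**Mathematics subject classification.** Primary: 90C29, 90C46; Secondary: 46A22, 46A40, 90C48.

## 1 Introduction

Improvement sets, introduced by Chicco et al. [4], describe ideal, efficient, weakly efficient and approximate solutions by a single definition. Gutiérrez, Huerga, Jiménez and Novo [10] studied them in real linear spaces and characterized weak and proper $E$-optimal solutions by scalar Lagrangians.

The definition allows nonconvex sets $E$. These arise for ideal solutions, for White's approximate solutions [16], and when the single error vector of Kutateladze [13] is replaced by several. However, the multiplier rules in [10], like the operator rules of Zhao, Yang and Peng [18], assume convexity of $E$ or of a cone built from $E$ and the data. For nonconvex $E$, such assumptions can fail even in a linear program. This leads to our question: *which improvement sets admit a Lagrange multiplier rule for all convex problems?*

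Besides the convex case, the answer is classical for ideal solutions. There operator multipliers exist when the order has the least upper bound property (Zowe [19]; see also [17]), and this property is necessary (see [3, 6, 15]). Thierfelder [14] studied separation and extension theorems for the relation "not greater". More recently, García-Castaño and Melguizo-Padial [7, 8] obtained multipliers by replacing linear operators with convex processes. To the best of our knowledge, the question has not been treated for general improvement sets.

The paper is organized as follows. Section 2 contains the tools. In Section 3 we answer the question for an arbitrary improvement set, and show that problems with one scalar constraint decide it. In Section 4, for weak solutions and a solid cone, we prove that two convex pieces always admit multipliers of rank at most two. We also give conditions under which positivity of the multipliers, or smoothness of the set, forces convexity. Section 5 contains the tree criterion for finitely many error vectors. Section 6 treats open scale-invariant sets, and Section 7 collects the conclusions.

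## 2 Notations and preliminaries

Let $Y$ be a real linear space with algebraic dual $Y'$, ordered by a convex cone $K$ with $\{0\}\ne K\neq Y$. Cones contain $0$. We write $\operatorname{co}F$ and $\operatorname{cor}F$ for the convex hull and the algebraic interior of $F\subset Y$, and call $F$ solid if $\operatorname{cor}F\ne\emptyset$. The vector closure $\operatorname{vcl}F$ consists of the points $y$ such that $y+t_nv\in F$ for some $v\in Y$ and some $t_n\downarrow0$. The set of functionals that are nonnegative on $F$ is $F^+$, and the set of those that are positive on $K\setminus\{0\}$ is $K^{+s}$.

We use the standard separation theorem [11, Theorem 3.14]. If $F_1,F_2$ are nonempty and convex, $F_2$ is solid and $F_1\cap\operatorname{cor}F_2=\emptyset$, then there are $\lambda\in Y'\setminus\{0\}$ and $c\in\mathbb R$ with $\lambda\ge c$ on $F_1$, $\lambda\le c$ on $F_2$ and $\lambda<c$ on $\operatorname{cor}F_2$.

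Whenever $K$ is solid, $u$ denotes a fixed point of $\operatorname{cor}K$. In that case [10, Lemma 2.2],
$$F+K=F\ \Longrightarrow\ \operatorname{cor}F=F+\operatorname{cor}K=\operatorname{cor}\operatorname{cor}F.\tag{2.1}$$

A nonempty set $E\subset Y$ is an *improvement set*, written $E\in\mathcal I_K$, if $0\notin E$ and $E+K=E$. If $E$ is solid, then $\operatorname{cor}E\in\mathcal I_K$. The set $E$ is *co-radiant* if $sE\subset E$ for all $s\ge1$. Every improvement set contained in $K$ is co-radiant.

We consider the problem
$$\operatorname{Min}\{f(x):x\in S\},\qquad S=\{x\in X:g(x)\in-M\},\tag{2.2}$$
where $X$ is a set, $f:X\to Y$, $g:X\to Z$, and $M$ is a solid convex cone in a real linear space $Z$. We call (2.2) *regular convexlike* if $(f,g)(X)+K\times M$ is convex and $g(\hat x)\in-\operatorname{cor}M$ for some $\hat x\in X$.

A point $x_0\in S$ is *$E$-optimal* if $(f(S)-f(x_0))\cap(-E)=\emptyset$, and *weak $E$-optimal* if it is $\operatorname{cor}E$-optimal. It is *Henig $E$-proper* if it is $(E+\operatorname{cor}K')$-optimal for some $K'\in\mathcal G(E)$. Here $\mathcal G(E)$ is the family of convex cones $K'\ne Y$ with $K\setminus\{0\}\subset\operatorname{cor}K'$ and $E\cap(-\operatorname{cor}K')=\emptyset$.

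**Definition 2.1.** For $E\in\mathcal I_K$, let $W_E:=Y\setminus(-E)$. We denote by $\mathcal D(E)$ the family of maximal convex subsets of $W_E$ that contain $0$.

In integer programming such sets are known as maximal $(-E)$-free convex sets (compare [2]).

**Lemma 2.2.** *Let $E\in\mathcal I_K$.*

*(i) Each convex set $F$ with $0\in F\subset W_E$ lies in a member of $\mathcal D(E)$. If $E$ is co-radiant, the condition $0\in F$ can be dropped. Moreover, $D+K=D$ for all $D\in\mathcal D(E)$.*

*(ii) If $K$ is solid and $D\in\mathcal D(\operatorname{cor}E)$, then $\operatorname{vcl}D=D$. If in addition $D$ contains a translate of a cone $K'$, then $D+K'=D$.*

*Proof.* (i) The first claim follows from Zorn's lemma. If $E$ is co-radiant and $F\ne\emptyset$, then $\operatorname{co}(F\cup\{0\})=[0,1]F\subset W_E$. The last claim holds because $W_E+K=W_E$.

(ii) The set $\operatorname{vcl}D$ is convex, and it misses $-\operatorname{cor}E$ by (2.1). Hence it equals $D$. If $b+K'\subset D$, $d\in D$ and $v\in K'$, then
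$$d+v+s(b-d)=(1-s)d+s(b+v/s)\in D,\qquad 0<s\le1,$$
so $d+v\in\operatorname{vcl}D=D$. $\square$

A convex cone $P\subset Y$ is *complete* if, for all nonempty $A,B\subset Y$,
$$B-A\subset P\ \Longrightarrow\ \exists\, t\in Y:\quad t-A\subset P,\quad B-t\subset P.\tag{2.3}$$
This is the least upper bound property of the quasi order defined by $P$. Pointedness is not required.

A set is *simplicial with $m$ facets* if it has the form $\{y:\lambda_j(y)\ge c_j,\ j=1,\dots,m\}$ with $\lambda_1,\dots,\lambda_m\in Y'$ linearly independent.

**Lemma 2.3.** *Every simplicial set is a translate of a complete cone. If $\dim Y<\infty$, every closed solid complete cone $P\ne Y$ is simplicial.*

*Proof.* Choose $v_j$ with $\lambda_i(v_j)=\delta_{ij}$. The simplicial set is $\sum_jc_jv_j+\{y:\lambda_j(y)\ge0\ \forall j\}$, and (2.3) holds with $t=\sum_j(\sup_A\lambda_j)v_j$.

For the second claim, pass to the quotient by $P\cap(-P)$. The image of $P$ is closed, pointed and solid, and by (2.3) any two points have a supremum. By Yudin's theorem [1, Chapter 3], a closed lattice cone in a finite dimensional space is generated by a basis. $\square$

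## 3 The multiplier property

**Definition 3.1.** A linear map $T:Z\to Y$ is an *$E$-multiplier* at $x_0\in S$ if
$$f(x)+T(g(x)+m)-f(x_0)\notin-E,\qquad\forall x\in X,\ \forall m\in M.\tag{3.1}$$
The set $E\in\mathcal I_K$ has the *multiplier property* if there is an $E$-multiplier at every $E$-optimal solution of every regular convexlike problem.

**Remark 3.2.** (a) Taking $m=-g(x)$ for $x\in S$ shows that (3.1) implies $E$-optimality. Thus the multiplier property yields a characterization of the solutions, with no loss of precision and no condition $g(x_0)=0$ (compare [10, Remark 5.18]).

(b) The scalar rule in [10, Theorem 4.9] provides $\lambda\in E^+\setminus\{0\}$ and $\mu\in M^+$ such that $\lambda(f(x)-f(x_0))+\mu(g(x))\ge-\inf_E\lambda$ on $X$. If $K$ is solid, then $T=\mu(\cdot)u/\lambda(u)$ is a $\operatorname{cor}E$-multiplier of rank at most one with $T(M)\subset K$. Definition 3.1 restricts neither the rank nor the sign.

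The next lemma is a form of the Hahn–Banach–Kantorovich theorem (see [17, 19]). We include the usual proof.

**Lemma 3.3.** *Let $D$ be a translate of a complete cone $P$. Let $C\subset Y\times Z$ be convex, with $0$ in the core of its projection on $Z$, and suppose that $(y,0)\in C$ implies $y\in D$. Then there is a linear map $T:Z\to Y$ with $y+Tz\in D$ for all $(y,z)\in C$. If $D$ is simplicial with $m$ facets, $T$ can be chosen of rank at most $m$.*

*Proof.* After a translation in $Y$, assume $D=P$. Replace $C$ by $\bigcup_{s>0}sC$, which is closed under addition and projects onto $Z$. By Zorn's lemma, there is a maximal linear map $T$ on a subspace $Z_1$ such that $y+Tz\in P$ whenever $(y,z)\in C$ and $z\in Z_1$.

If $w\in Z\setminus Z_1$, the sets
$$A=\{-y-Tz:z\in Z_1,\ (y,z+w)\in C\},\qquad B=\{y+Tz:z\in Z_1,\ (y,z-w)\in C\}$$
are nonempty and $B-A\subset P$. Setting $Tw=t$, with $t$ given by (2.3), contradicts maximality. Hence $Z_1=Z$.

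For the last claim, replace $T$ by $\sum_j\lambda_j(T\,\cdot)v_j$, with $v_j$ as in Lemma 2.3. $\square$

Let $D\in\mathcal D(E)$. A *test set* for $D$ is a convex set $C\subset Y\times\mathbb R$ that contains a point with negative last coordinate and satisfies
$$C+\{0\}\times\mathbb R_+=C,\qquad\{y:(y,0)\in C\}=D.$$
Its *test problem* is (2.2) with $X=C$, $f(y,z)=y$, $g(y,z)=z$ and $M=\mathbb R_+$. This problem is regular convexlike, and $x_0=(0,0)$ is $E$-optimal because $f(S)=D$.

An $E$-multiplier at $x_0$ is a vector $t\in Y$ such that $\{y+zt:(y,z)\in C\}\subset W_E$. This set is convex and contains $D$. By maximality, the condition is equivalent to
$$y+zt\in D,\qquad\forall(y,z)\in C.\tag{3.2}$$

**Lemma 3.4.** *If every test problem for $D\in\mathcal D(E)$ has an $E$-multiplier at $(0,0)$, then $D$ is a translate of a complete cone.*

*Proof.* Since $0\in D$, the set $\{(sd,s-1):s>0,\ d\in D\}$ is a test set. Let $-a$ be a multiplier for it. Then (3.2) gives $s(d-a)\in D-a$ for all $s>0$ and $d\in D$. So $P:=D-a$ is closed under linear combinations with positive coefficients.

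We next prove (2.3). Translating $A$ and $B$ together, assume $0\in A$. Let $G$ be the set of all nonempty finite combinations, with positive coefficients, of the points
$$(v,0),\ v\in P;\qquad(-\alpha,1),\ \alpha\in A;\qquad(\beta,-1),\ \beta\in B.$$
Since $\operatorname{co}B-\operatorname{co}A\subset P$, we have $\{y:(y,0)\in G\}=P$. Also $(0,1)\in G$, so $(a,0)+G$ is a test set. By (3.2), a multiplier $t$ for it satisfies $t-A\subset P$ and $B-t\subset P$.

Finally, take $A=\{0\}$ and $B=P$. We obtain $t\in P$ with $P-t\subset P$. Thus $0\in P$, and $P$ is a complete cone. $\square$

**Theorem 3.5.** *Let $E\in\mathcal I_K$. The following statements are equivalent:*

*(i) $E$ has the multiplier property.*

*(ii) For each $D\in\mathcal D(E)$, every test problem has an $E$-multiplier at $(0,0)$.*

*(iii) Every $D\in\mathcal D(E)$ is a translate of a complete cone.*

*Proof.* Implication (i)$\Rightarrow$(ii) is clear, and (ii)$\Rightarrow$(iii) is Lemma 3.4.

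Assume (iii), and let $x_0$ be an $E$-optimal solution of a regular convexlike problem. Put
$$C=(f,g)(X)+K\times M-(f(x_0),0).$$
The projection of $C$ on $Z$ contains $g(\hat x)+M$, so it has $0$ in its core. The section $C_0=\{y:(y,0)\in C\}$ equals $f(S)+K-f(x_0)$. It is convex and $0\in C_0\subset W_E$. Choose $D\in\mathcal D(E)$ containing $C_0$. Lemma 3.3 now gives (3.1). $\square$

**Remark 3.6.** (a) For ideal solutions, $E=Y\setminus(-K)$ and $\mathcal D(E)=\{K\}$. Theorem 3.5 then reduces to the classical equivalence recalled in the introduction.

(b) In a test problem the slack $m$ in (3.1) is redundant. Hence requiring (3.1) only for $m=0$ leads to the same class of sets $E$.

(c) If $K$ is solid and $E$ has the multiplier property, then every weak $E$-optimal solution of a regular convexlike problem is $E$-optimal. Indeed, for such a solution, $(C_0+\operatorname{cor}K)\cup\{0\}$ is a convex subset of $W_E$. So it lies in some $a+P\in\mathcal D(E)$ with $P$ complete. For $v\in C_0-a$, the set $\{-nv:n\ge1\}$ has the $P$-upper bound $u$, and hence a least upper bound $t$. As $t+v$ is also an upper bound, $v\in P$. Thus $C_0\subset W_E$. For this reason we focus on $\operatorname{cor}E$ when $K$ is solid.

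**Corollary 3.7.** *Let $K$ be solid and $E\in\mathcal I_K$. The following statements are equivalent:*

*(i) Every Henig $E$-proper solution of every regular convexlike problem has an $(E+\operatorname{cor}K')$-multiplier for some $K'\in\mathcal G(E)$.*

*(ii) Every $D\in\mathcal D(\operatorname{cor}E)$ satisfying $D+K'=D$ for some $K'\in\mathcal G(E)$ is a translate of a complete cone.*

*In particular, (i) holds if $\operatorname{cor}E$ has the multiplier property.*

*Proof.* For $K'\in\mathcal G(E)$ we have $\operatorname{cor}K'=\operatorname{cor}K+K'$, so $E+\operatorname{cor}K'=\operatorname{cor}E+K'$. Thus a set $F$ misses $-(E+\operatorname{cor}K')$ if and only if $F+K'\subset W_{\operatorname{cor}E}$.

If $D$ is as in (ii), then $(0,0)$ is Henig $E$-proper in each test problem for $D$. The multipliers given by (i) are $\operatorname{cor}E$-multipliers, and Lemma 3.4 applies.

Conversely, let $x_0$ be $(E+\operatorname{cor}K')$-optimal. Repeat the proof of Theorem 3.5 with $D\in\mathcal D(\operatorname{cor}E)$ containing $C_0+K'$. By Lemma 2.2(ii), $D+K'=D$. So (ii) applies, and $D$ misses $-(E+\operatorname{cor}K')$. $\square$

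## 4 Weak E-optimality and nonconvex error sets

In this section $K$ is solid.

**Theorem 4.1.** *Let $E=E_1\cup E_2$, where $E_1,E_2\in\mathcal I_K$ are convex. Then $\operatorname{cor}E$ has the multiplier property, with multipliers of rank at most two.*

*Proof.* By (2.1), $\operatorname{cor}E=\operatorname{cor}E_1\cup\operatorname{cor}E_2$. Let $D\in\mathcal D(\operatorname{cor}E)$. Separation gives $\lambda_j\neq0$ and $c_j$ with $\lambda_j\ge c_j$ on $D$ and $\lambda_j<c_j$ on $-\operatorname{cor}E_j$. By maximality, $D=\{\lambda_1\ge c_1\}\cap\{\lambda_2\ge c_2\}$.

Since $D+K=D$, we have $\lambda_j\in K^+$, and so $\lambda_j(u)>0$. Hence $\lambda_1,\lambda_2$ are independent or positively proportional. In both cases $D$ is simplicial with at most two facets. Apply Theorem 3.5 and the rank bound of Lemma 3.3. $\square$

The next result explains why we do not require multipliers to be positive.

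**Proposition 4.2.** *Let $K^{+s}\ne\emptyset$ and $E\in\mathcal I_K$, $E\subset K$. If $\operatorname{cor}E$ is not convex, then some weak $E$-optimal solution of a regular convexlike problem has no $\operatorname{cor}E$-multiplier with $T(M)\subset K$.*

*Proof.* Take three points witnessing the nonconvexity and subtract $\delta u$ from each, with $\delta>0$ small. We get $e_1,e_2\in\operatorname{cor}E$ and $e\in[e_1,e_2]$ with $e+\delta u\notin\operatorname{cor}E$. Choose $\lambda\in K^{+s}$ and $\eta>0$ with $\eta\lambda(e)\le\delta$. The convex cone
$$K'=\{y:y+\eta\lambda(y)u\in K\}$$
contains $K\setminus\{0\}$ in its core.

If $y\in K'$ and $e-y\in\operatorname{cor}E$, then $\lambda(y)\le\lambda(e)$, so $y+\delta u\in K$. This gives $e+\delta u\in\operatorname{cor}E$, which is false. Hence $-e+K'\subset W_{\operatorname{cor}E}$. By Lemma 2.2, there is $D\in\mathcal D(\operatorname{cor}E)$ with $-e\in D$ and $D+K'=D$.

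Suppose that all test problems for $D$ have multipliers in $K$. By Lemma 3.4, $D=a+P$ for a convex cone $P$, and $K'\subset P$. Put $L=P\cap(-P)$. For $v\in P$, let $k\in K$ be a multiplier for the test set $\{(y,z):y+zv\in D\}$. Taking $y=a-zv$ in (3.2) gives $k-v\in L$. If $v\notin L$, then $k\ne0$, and so $v\in\operatorname{cor}P$.

As $P\ne Y$ is solid, there is $\xi\in P^+\setminus\{0\}$. If $\xi(y)>0$, the segment $[u,y]$ misses $L$. Its intersection with $P$ is therefore relatively open. It is also nonempty and closed, so $y\in P$. Since $P$ is vectorially closed, $P=\{\xi\ge0\}$. Thus $D$ is a half-space containing $-e$ but neither $-e_1$ nor $-e_2$, a contradiction. $\square$

Now let $Y=\mathbb R^p$ and consider the functional of Gerth and Weidner [9],
$$\varphi(y)=\inf\{s\in\mathbb R:y+su\in W_{\operatorname{cor}E}\}.$$
It is finite and Lipschitz, $\varphi(y+su)=\varphi(y)-s$, and $W_{\operatorname{cor}E}=\{\varphi\le0\}$. We call $E$ *smooth* if $\varphi$ is differentiable. This means that the boundary of $E$ is a differentiable graph in the direction $u$.

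**Theorem 4.3.** *Let $Y=\mathbb R^p$ and let $E\in\mathcal I_K$ be smooth and co-radiant. Then $\operatorname{cor}E$ has the multiplier property if and only if it is convex.*

*Proof.* Sufficiency follows from Theorem 4.1. For necessity, let $\varphi(y_0)=0$ and $\ell=\varphi'(y_0)$, so that $\ell(u)=-1$. Put
$$\rho(r)=\sup_{0<|h|\le r}\frac{|\varphi(y_0+h)-\ell(h)|}{|h|},\qquad\omega(r)=\int_0^{2r}\rho(s)\,ds.$$
The function $\omega$ is convex and nondecreasing, and $r\rho(r)\le\omega(r)=o(r)$ as $r\downarrow0$. Hence
$$G=\{y_0+h:\ell(h)+\omega(|h|)\le0\}$$
is a convex subset of $W_{\operatorname{cor}E}$. It lies in some $D\in\mathcal D(\operatorname{cor}E)$, which is simplicial by Theorem 3.5 and Lemmas 2.2 and 2.3.

If $\ell(h)<0$, then $y_0+sh\in G$ for small $s>0$. So every constraint functional of $D$ that is active at $y_0$ is a positive multiple of $-\ell$. Consequently $y_0+h+\ell(h)u\in D$ for all small $h$, which gives $\varphi(y_0+h)\le\ell(h)$. Translating along $u$, we see that $\varphi$ lies locally below each of its tangent planes.

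As in Tietze's local criterion for convexity, this forces $\varphi$ to be concave. Otherwise, on some segment, $\varphi$ minus its chord would have a negative minimum. At the last minimizer the derivative vanishes, so the difference is locally constant there, which is absurd. Hence $-\operatorname{cor}E=\{\varphi>0\}$ is convex. $\square$

## 5 Weak E-optimality and finitely many error vectors

In this section $Y$ is arbitrary and $K$ is solid, pointed and vectorially closed. Let $E=Q+K$, where $Q\subset K\setminus\{0\}$ is finite and nonempty. Discarding redundant vectors, we assume that the members of $Q$ are pairwise incomparable.

**Definition 5.1.** The graph $\Gamma(Q)$ has vertex set $Q$. Distinct vectors $q,q'$ are adjacent if no third member of $Q$ belongs to $[q,q']-K$.

It is convenient to work with $A=-Q$ and to write $\langle F\rangle=\operatorname{co}F+K$. Thus distinct $a,b\in A$ are adjacent when $A\cap\langle a,b\rangle=\{a,b\}$. By (2.1), a set $D$ with $D+K=D$ satisfies
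$$D\subset W_{\operatorname{cor}E}\iff A\cap\operatorname{cor}D=\emptyset.\tag{5.1}$$

Call $a\in F\subset A$ *extreme in $F$* if $a\notin\langle F\setminus\{a\}\rangle$. A *free triple* is a three-point set $F\subset A$ whose points are all extreme in $F$ and which satisfies $A\cap\langle F\rangle=F$. These notions come from the theory of convex geometries [5]. The relaxation of facets in the proof of Theorem 5.3 is the usual argument for maximal free sets (see [2]).

**Lemma 5.2.** *Let $\emptyset\ne F\subset A$.*

*(i) If $y\notin\langle F\rangle$, there is $\lambda\in K^+$ with $\lambda(y)<\min_F\lambda$.*

*(ii) A point that is extreme in $F$ is extreme in $A\cap\langle F\rangle$.*

*(iii) A free triple can be numbered $a_1,a_2,a_3$ so that there are $\lambda_1,\lambda_2,\lambda_3\in K^+$ with $\lambda_3=\lambda_1+\lambda_2$ and $\lambda_j(a_j)<\lambda_j(a_i)$ for all $i\ne j$.*

*Proof.* (i) Since $K$ is vectorially closed, it is closed for the norm $\|y\|=\inf\{s>0:su\pm y\in K\}$. As $\operatorname{co}F$ is compact, $\langle F\rangle$ is closed, and strict separation applies.

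(ii) If $F=\{a\}$, then $A\cap\langle F\rangle=\{a\}$. Otherwise, let $a$ be extreme in $F$ and take $\lambda\in K^+$ with $\lambda(a)<\min_{F\setminus\{a\}}\lambda$. Any other point $b\in A\cap\langle F\rangle$ lies outside $a+K$, and hence $\lambda(b)>\lambda(a)$. The claim follows.

(iii) Let $\Omega_j=\{\lambda\in K^+:\lambda(a_j)<\lambda(a_i)\ \forall i\ne j\}$. We must show that one of these sets meets the sum of the other two. By (i), there are $\xi_j\in\Omega_j$. Scale them so that $\zeta=\xi_1+\xi_2$ satisfies $\zeta(a_1)=\zeta(a_2)$.

If $\zeta(a_3)\le\zeta(a_1)$, then for small $\varepsilon>0$ we have $\xi_1+\varepsilon\xi_3\in\Omega_1$ and $(\xi_1+\varepsilon\xi_3)+\xi_2\in\Omega_3$.

Suppose that $\zeta(a_3)>\zeta(a_1)$. Adding a small multiple of $\xi_1$ to $\xi_3$ if necessary, we have $\xi_3(a_1)\ne\xi_3(a_2)$. By symmetry, assume $\xi_3(a_2)<\xi_3(a_1)$. Fix a small $\varepsilon>0$ with $\zeta+\varepsilon\xi_3\in\Omega_2$. For small $\delta>0$ we then have $\zeta+\delta\xi_1\in\Omega_1$ and $(\zeta+\delta\xi_1)+\varepsilon\xi_3\in\Omega_2$. $\square$

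**Theorem 5.3.** *Under the assumptions of this section, the following statements are equivalent:*

*(i) $\operatorname{cor}(Q+K)$ has the multiplier property.*

*(ii) $A=-Q$ contains no free triple.*

*(iii) $\Gamma(Q)$ is a tree.*

*(iv) $\Gamma(Q)$ contains no triangle.*

*In that case multipliers of rank at most two suffice.*

*Proof.* (i)$\Rightarrow$(ii). Suppose that $F=\{a_1,a_2,a_3\}$ is a free triple, and let $\lambda_{a_j}=\lambda_j$ be as in Lemma 5.2(iii). For $b\in A\setminus F$, choose $\lambda_b\in K^+$ with $\lambda_b(b)<\min_F\lambda_b$. By (5.1) and Lemma 2.2(i), the set
$$D_0=\{y:\lambda_a(y)\ge\lambda_a(a)\ \ \forall a\in A\}$$
lies in some $D\in\mathcal D(\operatorname{cor}E)$.

The point $a_j$ belongs to $D_0$, and only its own inequality is active there. Since $a_j\notin\operatorname{cor}D$, some nonzero functional attains its minimum over $D$ at $a_j$. This functional is nonnegative on $\{\lambda_j\ge0\}$, so it is a positive multiple of $\lambda_j$. Hence $\min_D\lambda_j=\lambda_j(a_j)$.

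By Theorem 3.5, $D=c+P$ for a cone $P$, and so $\lambda_j(a_j)=\lambda_j(c)$. Therefore
$$\lambda_3(a_3)=\lambda_1(a_1)+\lambda_2(a_2)<\lambda_1(a_3)+\lambda_2(a_3)=\lambda_3(a_3),$$
a contradiction.

(ii)$\Rightarrow$(iii). We use induction on $|A|$, the case $|A|=1$ being trivial. Applying Lemma 5.2(ii) to a minimal set $F\subset A$ with $\langle F\rangle=\langle A\rangle$, we find a point $a$ that is extreme in $A$. Deleting $a$ creates no new edges and no new free triples. So the remaining graph is a tree, and it suffices to show that $a$ has exactly one neighbour.

First, for each $d\in A\setminus\{a\}$, the set $\langle a,d\rangle$ contains a neighbour of $a$. Indeed, choose $d'\in(A\cap\langle a,d\rangle)\setminus\{a\}$ minimizing $|A\cap\langle a,d'\rangle|$. If $\langle a,d'\rangle$ contained a third point $d''\in A$, then $d'\notin\langle a,d''\rangle$ by Lemma 5.2(ii), against minimality.

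Suppose now that $a$ has distinct neighbours $b,c$, and choose them to minimize $|A\cap\langle a,b,c\rangle|$. All three points are extreme in $\{a,b,c\}$. Since this triple is not free, $\langle a,b,c\rangle$ contains a fourth point $d\in A$. Let $d'\in\langle a,d\rangle$ be a neighbour of $a$. Lemma 5.2(ii) gives $d'\notin\{b,c\}$ and $c\notin\langle a,b,d'\rangle$. So the pair $b,d'$ contradicts minimality.

(iii)$\Rightarrow$(iv) is obvious.

(iv)$\Rightarrow$(i). Let $D\in\mathcal D(\operatorname{cor}E)$ and separate each point of $A$ from $D$. By (5.1) and maximality, $D$ is the intersection of the resulting half-spaces. Take an irredundant subsystem $\lambda_j\ge c_j$, $j=1,\dots,m$, where $\lambda_j\in K^+$ and $\lambda_j(u)=1$.

Any decrease of a single $c_j$ strictly enlarges $D$, and so brings a point of $A$ into the core. Since $A$ is finite and misses $\operatorname{cor}D$, there is $a_j\in A$ with
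$$\lambda_j(a_j)=c_j,\qquad\lambda_i(a_j)>c_i\quad(i\ne j).$$
For $i\neq j$, a third point of $A\cap\langle a_i,a_j\rangle$ would have the form $sa_i+(1-s)a_j+k$ with $k\in K$, and $0<s<1$ by incomparability. It would satisfy all $m$ inequalities strictly, against (5.1).

Thus the points $a_j$ are pairwise adjacent, and $m\le2$. Hence $D$ is simplicial with at most two facets. Theorem 3.5 and Lemma 3.3 finish the proof. $\square$

**Example 5.4.** Let $Y=\mathbb R^p$ and $K=\mathbb R^p_+$.

(a) For $p=2$, order $Q$ by the first coordinate. Consecutive vectors are adjacent, and no other pairs are adjacent exactly when the polygonal line through $Q$ is the graph of a convex function. So this convexity is necessary and sufficient for the multiplier property of $\operatorname{cor}(Q+K)$, however many steps the staircase has.

(b) For $Q=\{\varepsilon e^1,\dots,\varepsilon e^p\}$, with $\varepsilon>0$ and $e^j$ the unit vectors, we obtain the weak form of White's concept [16]. The graph is complete, so the property holds if and only if $p\le2$.

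(c) For $Q=\{(0,2,2),(2,0,2),(2,2,0)\}$ the graph is a triangle and the property fails. Adding the vector $(1,1,1)$ turns the graph into a star, and the property holds.

(d) Let $p=2$ and $\varepsilon=1$ in (b). The set $D=\{2y_1+y_2\ge-2,\ y_1+2y_2\ge-2\}$ belongs to $\mathcal D(\operatorname{cor}E)$, because $-e^1$ and $-e^2$ lie in the relative interiors of its two edges. Consider the linear test problem given by
$$C=\{(y,z):2y_1+y_2+3z\ge-2,\ y_1+2y_2\ge-2\}.$$
The vector $t=(2,-1)$ satisfies (3.2). It is the only multiplier, since $C$ contains the line $\{(-zt,z):z\in\mathbb R\}$ and $D$ contains no line. So the second objective has a negative price.

## 6 Scale-invariant improvement sets

Let $Y=\mathbb R^p$, $K=\mathbb R^p_+$ and $N=\{1,\dots,p\}$. For a nonempty family $\mathcal F$ of nonempty subsets of $N$, pairwise incomparable under inclusion, put
$$E_{\mathcal F}=\{y:\text{there is }I\in\mathcal F\text{ with }y_i>0\text{ for all }i\in I\}.$$
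A point is $E_{\mathcal F}$-optimal when no group of objectives in $\mathcal F$ can be strictly improved simultaneously.

These are exactly the open improvement sets that are invariant under positive rescalings of the individual objectives. Indeed, if such a set contains $y$, then it contains every vector that is positive wherever $y$ is.

**Definition 6.1.** A *double cover* in $\mathcal F$ consists of a set $R\subset N$ and two disjoint nonempty subfamilies $\mathcal A,\mathcal B\subset\mathcal F$, each covering $R$, such that $I\cap R\not\subset J$ for all distinct $I,J\in\mathcal A\cup\mathcal B$.

**Theorem 6.2.** *$E_{\mathcal F}$ has the multiplier property if and only if $\mathcal F$ contains no double cover.*

*Proof.* Identify $Y'$ with $\mathbb R^p$. Call a finite set $\Lambda\subset\mathbb R^p_+\setminus\{0\}$ a *transversal* if each $I\in\mathcal F$ contains the support of some member of $\Lambda$. Then $\Lambda^+\subset W_{E_{\mathcal F}}$.

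Conversely, a nonempty convex subset of $W_{E_{\mathcal F}}$ can be separated from each set $\{y:y_i<0\ \forall i\in I\}$. So it lies in $\Lambda^+$ for some transversal $\Lambda$, which we may take minimal under inclusion.

Let $\Lambda$ be minimal. For each $\lambda\in\Lambda$, some $I_\lambda\in\mathcal F$ contains the support of $\lambda$ and of no other member. Hence a nonnegative combination of $\Lambda$ that is supported in $I_\lambda$ involves only $\lambda$. In particular, no member of $\Lambda$ is a nonnegative combination of the others.

If $\Lambda^+\subset\Lambda_1^+$ for a transversal $\Lambda_1$, then by Farkas' lemma the members of $\Lambda_1$ are nonnegative combinations of $\Lambda$. So $\Lambda_1$ contains a positive multiple of each $\lambda\in\Lambda$, and $\Lambda_1^+=\Lambda^+$. Thus $\mathcal D(E_{\mathcal F})$ consists of the cones $\Lambda^+$ with $\Lambda$ minimal.

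Since $\Lambda$ is irredundant, $\Lambda^+$ is simplicial if and only if $\Lambda$ is linearly independent. By Theorem 3.5 and Lemma 2.3, it remains to prove that a dependent minimal transversal exists if and only if a double cover does.

Write a linear dependence in a minimal transversal as $w=\sum_{\Lambda'}\alpha_\lambda\lambda=\sum_{\Lambda''}\alpha_\lambda\lambda$, with $\Lambda',\Lambda''$ disjoint and nonempty and all $\alpha_\lambda>0$. Then $R=\operatorname{supp}w$, $\mathcal A=\{I_\lambda:\lambda\in\Lambda'\}$ and $\mathcal B=\{I_\lambda:\lambda\in\Lambda''\}$ form a double cover.

Conversely, take a double cover. For $I\in\mathcal A$, let $\lambda_I$ have support $I\cap R$ and entries $1/|\{J\in\mathcal A:i\in J\}|$ there. Define $\lambda_I$ for $I\in\mathcal B$ in the same way. Then $\sum_{\mathcal A}\lambda_I=\sum_{\mathcal B}\lambda_I$. For the other $I\in\mathcal F$, let $\lambda_I$ be the indicator vector of $I$.

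These vectors form a transversal. For $I\in\mathcal A\cup\mathcal B$, the vector $\lambda_I$ is the only one supported in $I$. So any minimal transversal inside it retains all these vectors and is dependent. $\square$

The link between linear dependence and equal unions of supports is familiar from the theory of L-matrices [12].

**Example 6.3.** (a) Let $\mathcal F$ consist of all $k$-element subsets of $N$. The multiplier property holds exactly for $k=1$ (ideal solutions), $k=p$ (weak efficiency) and $(k,p)=(2,3)$ (majority among three objectives).

Indeed, for $k=1$ disjoint subfamilies cover disjoint sets. In the other two cases $|\mathcal F|\le3$, while a double cover needs $|\mathcal A|,|\mathcal B|\ge2$. If $2\le k\le p-2$, take $R=\{1,2,3,4\}$ and the sets $\{1,2\},\{3,4\}$ against $\{1,3\},\{2,4\}$, each enlarged by $\{5,\dots,k+2\}$. If $k=p-1\ge3$, take $R=N$ and the complements of $\{1\},\{2\}$ against those of $\{3\},\{4\}$.

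(b) Let $\mathcal F$ be the edge set of a cycle on $N$, with $p\ge3$. In a double cover, the two edges at any $i\in R$ belong to different families and are both contained in $R$. So a double cover is an alternating colouring of the whole cycle. Hence the property holds if and only if $p$ is odd.

## 7 Conclusions

For regular convexlike problems, the existence of operator Lagrange multipliers is decided by the maximal convex sets that contain the origin and avoid $-E$. For weak solutions with convex $E$ and solid $K$ these sets are half-spaces, and for ideal solutions the only one is $K$. So the two known kinds of multiplier rule are instances of one criterion.

The criterion also gives rules for nonconvex error sets that have no positive multiplier rule. It becomes a finite test in two cases: the tree condition for finitely many error vectors, and the absence of double covers for open scale-invariant sets. We have not determined the computational complexity of the latter test, nor which improvement sets admit multipliers when only linear programs are considered.

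## References

[1] ALIPRANTIS, C.D.; TOURKY, R.: *Cones and Duality.* American Mathematical Society, Providence (2007).

[2] AVERKOV, G.: *On maximal S-free sets and the Helly number for the family of S-convex sets.* SIAM J. Discrete Math. 27 (2013), 1610-1624.

[3] BONNICE, W.E.; SILVERMAN, R.J.: *The Hahn-Banach extension and the least upper bound properties are equivalent.* Proc. Amer. Math. Soc. 18 (1967), 843-849.

[4] CHICCO, M.; MIGNANEGO, F.; PUSILLO, L.; TIJS, S.: *Vector optimization problems via improvement sets.* J. Optim. Theory Appl. 150 (2011), 516-529.

[5] EDELMAN, P.H.; JAMISON, R.E.: *The theory of convex geometries.* Geom. Dedicata 19 (1985), 247-270.

[6] ELSTER, K.-H.; NEHSE, R.: *Necessary and sufficient conditions for the order-completeness of partially ordered vector spaces.* Math. Nachr. 81 (1978), 301-311.

[7] GARCÍA-CASTAÑO, F.; MELGUIZO-PADIAL, M.A.: *A set-valued Lagrange theorem based on a process for convex vector programming.* arXiv:2401.10161.

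[8] GARCÍA-CASTAÑO, F.; MELGUIZO-PADIAL, M.A.: *Process-based Lagrange multipliers for nonconvex set-valued optimization.* arXiv:2602.06186.

[9] GERTH, C.; WEIDNER, P.: *Nonconvex separation theorems and some applications in vector optimization.* J. Optim. Theory Appl. 67 (1990), 297-320.

[10] GUTIÉRREZ, C.; HUERGA, L.; JIMÉNEZ, B.; NOVO, V.: *Approximate solutions of vector optimization problems via improvement sets in real linear spaces.* J. Global Optim. 70 (2018), 875-901.

[11] JAHN, J.: *Vector Optimization. Theory, Applications, and Extensions.* Springer-Verlag, Berlin (2011).

[12] KLEE, V.; LADNER, R.; MANBER, R.: *Signsolvability revisited.* Linear Algebra Appl. 59 (1984), 131-157.

[13] KUTATELADZE, S.S.: *Convex ε-programming.* Soviet Math. Dokl. 20 (1979), 391-393.

[14] THIERFELDER, J.: *Separation theorems for sets in product spaces and equivalent assertions.* Kybernetika 27 (1991), no. 6.

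[15] TO, T.-O.: *The equivalence of the least upper bound property and the Hahn-Banach extension property in ordered linear spaces.* Proc. Amer. Math. Soc. 30 (1971), 287-295.

[16] WHITE, D.J.: *Epsilon efficiency.* J. Optim. Theory Appl. 49 (1986), 319-337.

[17] ZĂLINESCU, C.: *Hahn-Banach extension theorems for multifunctions revisited.* Math. Methods Oper. Res. 68 (2008), 493-508.

[18] ZHAO, K.Q.; YANG, X.M.; PENG, J.W.: *Weak E-optimal solution in vector optimization.* Taiwanese J. Math. 17 (2013), 1287-1302.

[19] ZOWE, J.: *The saddle point theorem of Kuhn and Tucker in ordered vector spaces.* J. Math. Anal. Appl. 57 (1977), 41-55.
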